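# Distributed gradient-based optimization without dependency decay: the role of the network topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed stochastic gradient algorithm of Redder, Ramaswamy and Karl, agents relay entire time-stamped belief vectors, and convergence is derived from a mixing rate for the links. We ask what remains true when links are only known to work infinitely often. For objectives made of strongly convex local costs and a bilinear coupling, let $q^*(G)$ be the largest spectral norm of the coupling that the algorithm tolerates on every such network with underlying graph $G$. For $D$ agents, the classical theory of totally asynchronous iterations guarantees the order $D^{-1/2}$. We show that this is exact for the complete graph, but that relaying through small separators does far better. The exact order is $(\log D)^{-w}$ for a network with $w$ hubs and $(\log D)^{-w-1}$ for the worst graph of treewidth $w$. No graph improves on the star by more than a constant factor. A minor-closed class of graphs has an inverse polylogarithmic threshold if and only if it has bounded treewidth.

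**Keywords:** Distributed optimization; Age of Information; total asynchronism; treewidth; Schur multipliers; $p$-variation.

## 1. Introduction

Consider $D$ agents that want to minimize $F(x)=\mathbb E_\xi[f(x,\xi)]$, where agent $i$ controls only $x_i$. Redder, Ramaswamy and Karl [14] let each agent run stochastic gradient descent (SGD) on a *belief vector*, which holds the newest values it has received. A successful transmission delivers the sender's whole belief vector. They prove convergence when the network is stochastically strongly connected (SSC) and the links have summable $\alpha$-mixing coefficients.

In that analysis, relaying serves to bound the Age of Information (AoI) between agents that are not neighbours. It also has a second effect. If information reaches two agents through the same relay, they cannot be outdated in unrelated ways: each sees a state that the relay once held. This constraint survives outages of any length. *We therefore ask how strongly the agents' variables may be coupled if no rate of communication is assumed at all, and how the answer depends on the graph of available links.*

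### 1.1. Convergence conditions in the literature

One line of work makes the delays small on the time scale of the step sizes [3, 14, 19]. The sequel [15] of [14] needs only some positive moment of the AoI and also proves stability. Its central condition is that the step sizes accumulated over one delay tend to zero. This fails when outages are long enough.

A second line allows arbitrary delays and restricts the objective. Chazan and Miranker [4] showed that a linear iteration with matrix $B$ converges for all admissible delays exactly when the matrix $(|B_{ij}|)$ has spectral radius below one. The nonlinear and stochastic versions require contraction in a weighted maximum norm [2, 17]. The spectral norm $\|B\|$ guarantees these conditions only when it is of order $D^{-1/2}$. Wu, Liu, Magnússon and Johansson [18] treat Euclidean contractions under arbitrary delays in a master–worker system. However, they need the updated block to be drawn at random, independently of the delays, which is not available when each agent owns its variable.

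We know of no earlier result in which the communication graph enlarges the class of objectives that are safe under arbitrary outages.

### 1.2. Summary of contribution

We define the *critical coupling* $q^*(G)$ and determine the following orders, for fixed $w$ (Theorem 2).

| Graph on $D$ agents | Critical coupling |
|---|---|
| star, which is optimal among all connected graphs | $\asymp(\log D)^{-1}$ |
| $w$ hubs, each linked to all non-hubs | $\asymp(\log D)^{-w}$ |
| worst graph of treewidth $w$ | $\asymp(\log D)^{-w-1}$ |
| worst planar graph | $O(D^{-1/6})$ |
| complete graph | $\asymp D^{-1/2}$ |

Thus each redundant hub costs exactly one logarithm in the worst case. Below the stated orders, convergence is almost sure for Robbins–Monro step sizes. Stability is proved rather than assumed, and the outages may depend on the past iterates.

The first part of the proof is a convergence theorem under a small-gain condition on signals with polynomially many jumps (Theorem 1). We verify this condition using separators. The second part converts reachability patterns of large Schur multiplier norm into divergent runs.

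Several tools are borrowed. Our dyadic estimate is a multiparameter form of the variational Rademacher–Menshov argument [9], and our auxiliary norm follows the interpolation approach to $p$-variation [13]. That only boundedly many time stamps are alive at once is familiar from gossip protocols [11]. The logarithmic norm of triangular truncation is from [7]; it was applied to relaxation methods in [12] and, in tensorized form, to discrepancy in [10]. The planar example combines a weighted grid of the kind used in distance labeling [6] with a trace-norm estimate from [5] (see also [1]).

Section 2 collects preliminaries and Section 3 states the problem. Section 4 proves convergence under the gain condition, and Section 5 verifies that condition. Section 6 states the main theorem and constructs the matching examples.

## 2. Notation, definitions and preliminaries

Throughout, $D\ge2$ and $\mathcal V=[D]=\{1,\dots,D\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $c_w,C_w>0$ depend only on $w$ and may change between occurrences.

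**Definition 1.** A *signal* is a map $u:\mathbb N_0\to\mathbb R^D$ with $u(0)=0$. A *jump* of $u$ is a pair $(j,s)$ with $u_j(s)\ne u_j(s-1)$, and $\nu(u)$ is the number of jumps. Put $\|u\|_\infty=\sup_{j,n}|u_j(n)|$ and, for $p\geq 2$,
$$V_p(u)=\Big(\sum_{j}\ \sup_{n_0<\dots<n_r}\ \sum_{l=1}^r|u_j(n_l)-u_j(n_{l-1})|^p\Big)^{1/p},\qquad V=V_2 .$$

These quantities satisfy the triangle inequality, and $\|u\|_\infty\le V(u)\le2\|u\|_\infty\sqrt{\nu(u)}$. Neither $\|\cdot\|_\infty$ nor $V_p$ increases under a *time change*, which replaces each $u_j$ by $u_j\circ\rho_j$ with $\rho_j$ nondecreasing and $\rho_j(0)=0$.

For $\delta>0$, define the signal $u^{[\delta]}$ by letting component $j$ hold its value until $u_j$ differs from it by more than $\delta$, and then resetting it to $u_j$. This is a time change whose jumps all exceed $\delta$ in size. Hence
$$\|u-u^{[\delta]}\|_\infty\le\delta,\qquad V_p(u^{[\delta]})\le V_p(u),\qquad \nu(u^{[\delta]})\le (V_p(u)/\delta)^p. \tag{2.1}$$

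**Proposition 1** (Lépingle [8], applied to each component). *For every $p>2$ there is a constant $C_p$ such that every $\mathbb R^D$-valued martingale $W$ with $W(0)=0$ satisfies $\mathbb E\,V_p(W)^2\le C_p\sup_n\mathbb E|W(n)|^2$.*

From graph theory we need a standard separator property.

**Proposition 2.** *Let $G$ have treewidth at most $w$, and let $U$ be a set of vertices. There is a set $S$ of at most $w+1$ vertices such that every component $C$ of $G-S$ has $|C\cap U|\le|U|/2$ and is non-adjacent to some vertex $h(C)\in S$.*

*Proof.* Take a tree decomposition of width at most $w$ in which no bag contains another. Direct the tree edge from a bag $S$ to an adjacent bag $S'$ if the bags on the side of $S'$ contain more than $|U|/2$ vertices of $U\setminus S$. No edge gets both directions, so some bag $S$ has no outgoing edge. Each component of $G-S$ lies on the side of one adjacent bag $S'$, and its neighbours lie in $S\cap S'\subsetneq S$. ∎

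**Definition 2.** The *Schur multiplier norm* of a real matrix $R$ is $\mu(R)=\max\{\|A\circ R\|:A\text{ real},\ \|A\|\le1\}$, where $\circ$ is the entrywise product.

This norm is invariant under row and column permutations and does not increase on passing to submatrices. It satisfies $\mu(R\otimes R')\ge\mu(R)\mu(R')$, and $\mu(\mathbf 1)=1$ for any all-ones matrix $\mathbf 1$.

Let $\Delta_m$ be the $m\times m$ matrix with entry $1$ for $j>i$ and $0$ otherwise. By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(\pi(i-j))$ has norm at most one. Testing its two triangular parts on the constant vector gives
$$\min\{\mu(\Delta_m),\mu(\mathbf 1-\Delta_m)\}\ \ge\ \eta_m:=\frac1{\pi m}\sum_{r=1}^{m-1}\frac{m-r}{r}\ \ge\ \frac{\log m-1}{\pi}. \tag{2.2}$$

## 3. Problem description

Each agent controls one real variable.

**Assumption 1.** The objective is
$$F(x)=\sum_{i}g_i(x_i)-\tfrac12x^\top Bx,$$
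where $B$ is symmetric with zero diagonal and $\|B\|<1$. For some $L$, each $g_i$ is differentiable with $1\le (g_i'(s)-g_i'(s'))/(s-s')\le L$ for $s\ne s'$.

Then $F$ is strongly convex, with minimizer $x^*$. We call $\|B\|$ the *coupling*. The matrix $B$ may be dense and need not be related to the communication graph.

### 3.1. Algorithm and network model

Let $G$ be a connected undirected graph on $\mathcal V$. A *network on $G$* is a possibly random sequence $(\mathcal E^n)_{n\ge1}$ of sets of oriented edges, or *arcs*, of $G$. The arc $(j,i)\in\mathcal E^n$ is a successful transmission from $j$ to $i$ in slot $n$, which lasts from time $n-1$ to time $n$.

We use Algorithm 1 of [14], without additive errors. All belief vectors start at a fixed $x^0$, with stamps $0$. In slot $n+1$, agent $i$ computes
$$x_i^{n+1}=x_i^n-a(n)\,\partial_if(\hat X_i^n,\xi^n), \tag{3.1}$$
and enters the result in its belief vector with stamp $n+1$. It sends this vector along its outgoing arcs in $\mathcal E^{n+1}$, and then keeps the newest available entry for every variable.

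Thus $\hat X_i^n=(x_j^{\sigma_{ij}(n)})_{j}$, where $\sigma_{ij}(n)$ is the stamp held and $n-\sigma_{ij}(n)$ is the AoI. A *journey* is a directed walk whose arcs are active in strictly increasing slots. We have $\sigma_{ii}(n)=n$. For $i\neq j$, the stamp $\sigma_{ij}(n)$ is the latest starting slot of a journey from $j$ to $i$ that ends by slot $n$, or $0$ if there is none.

**Assumption 2.** The step sizes satisfy $0<a(n)\le1/L$, $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$.

**Assumption 3.** We have $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E|\nabla f(x,\xi)|^2\le C_0(1+|x|^2)$. Each $\xi^n$ has the law of $\xi$ and is independent of $(\xi^0,\dots,\xi^{n-1},\mathcal E^1,\dots,\mathcal E^n)$.

### 3.2. The critical coupling

**Definition 3.** A network is *recurrent* if, almost surely, the arcs that are active infinitely often form a strongly connected graph on $\mathcal V$.

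Recurrence implies $\sigma_{ij}(n)\to\infty$, but at no particular rate.

**Definition 4.** The *critical coupling* $q^*(G)$ is the supremum of all $q\in[0,1)$ with the following property. Whenever Assumptions 1–3 hold with $\|B\|\le q$, we have $x^n\to x^*$ almost surely, for every $x^0$ and every recurrent network on $G$.

## 4. Asymptotic convergence under a gain condition

Given a realization of the network and a $D\times D$ matrix $A$, define
$$(\mathcal T_Au)_i(n)=\sum_jA_{ij}\,u_j(\sigma_{ij}(n)).$$
Note that $\|\mathcal T_Au\|_\infty\le\sqrt D\,\|A\|\,\|u\|_\infty$. The *gain* $\Lambda(A)$ is the least constant such that
$$V(\mathcal T_Au)\le\Lambda(A)V(u)$$
for all deterministic networks on $G$ and all signals with $\nu(u)\le D^5$. In this section we write $\mathcal T=\mathcal T_B$ and $\Lambda=\max\{\Lambda(B),\|B\|\}$.

**Assumption 4.** $\Lambda\le1/200$.

The restriction to $D^5$ jumps matters, because the bounds of Section 5 grow logarithmically with the number of jumps. An actual trajectory has infinitely many. To bridge this gap, let $\|u\|_*$ be the infimum of all $r$ such that, for every $k\in\mathbb N_0$, some signal $v_k$ satisfies
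$$\|u-v_k\|_\infty\le rD^{-k},\qquad V(v_k)\le r2^k. \tag{4.1}$$
This quantity is homogeneous and subadditive, and $\frac12\|u\|_\infty\le\|u\|_*\le V(u)$.

Write $u^{\wedge N}(n)=u(\min\{n,N\})$. Given weights $\theta_i(n)\in[0,1]$, define the *filter* $\mathcal P$ by $(\mathcal Pu)(0)=0$ and
$$(\mathcal Pu)_i(n+1)=(1-\theta_i(n))(\mathcal Pu)_i(n)+\theta_i(n)u_i(n).$$

**Lemma 1.**

1. *The norm $\|\cdot\|_*$ does not increase under stopping at $N$, under filters, or under componentwise $1$-Lipschitz maps that fix $0$.*
2. *If $\sup_N\|u^{\wedge N}\|_*<\infty$, then $u(n)$ converges.*
3. *For $p=2+2/\log_2D$ we have $\|u\|_*\le V_p(u)$.*

*Proof.* For part 1, it suffices that each operation is $1$-Lipschitz for $\|\cdot\|_\infty$ and does not increase $V$. Only the filter needs an argument. On an auxiliary probability space, let $\rho_i(0)=0$. Independently for each $n$, let $\rho_i(n+1)=n$ with probability $\theta_i(n)$, and $\rho_i(n+1)=\rho_i(n)$ otherwise. Then $(\mathcal Pu)_i(n)$ is the mean of $u_i(\rho_i(n))$. So $\mathcal P$ is an average of time changes, and convexity applies.

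For part 2, let $r$ exceed the supremum. An increment of $u_j^{\wedge N}$ of size at least $3rD^{-k}$ forces an increment of size at least $rD^{-k}$ in the approximant $v_k$. There are therefore at most $(2D)^{2k}$ such increments over non-overlapping intervals, uniformly in $N$. Since $k$ is arbitrary, $u_j$ is Cauchy.

For part 3, normalize $V_p(u)=1$ and take $v_k=u^{[D^{-k}]}$. Hölder's inequality and (2.1) give
$$V(v_k)\le\nu(v_k)^{1/2-1/p}V_p(v_k)\le D^{k(p/2-1)}=2^k.\qquad∎$$

The next lemma uses that the network stores at most $D^2$ values at any time.

**Lemma 2.** *Every signal with finitely many jumps satisfies*
$$V(\mathcal Tu)\le\Lambda\Big(V(u)+\frac4D\|u\|_\infty\sqrt{\nu(u)}\Big).$$

*Proof.* Let $t_0=0$, and let $t_{b+1}$ be the first time for which $(t_b,t_{b+1}]$ contains at least $D^4$ jumps. This produces finite times $t_1,\dots,t_m$ with $m\le\nu(u)/D^4$. Put $t_{m+1}=\infty$. Each block $(t_b,t_{b+1}]$ contains fewer than $D^4+D$ jumps. Let $V^{(b)}$ denote $V$ restricted to $[t_b,t_{b+1}]$, so that $\sum_bV^{(b)}(u)^2\le V(u)^2$.

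Fix $b$ and put $\Theta_j=\{0\}\cup\{\sigma_{ij}(t_b):i\in\mathcal V\}$. This set contains $t_b$. Define a signal $\tilde u$ as follows. For $n\le t_b$, let $\tilde u_j(n)$ be the value of $u_j$ at the largest element of $\Theta_j$ not exceeding $n$. For $n\ge t_b$, let $\tilde u(n)=u(\min\{n,t_{b+1}\})$.

A stamp for $j$ that is in use during the block either lies in the block or was already held by some agent at time $t_b$. Hence $\mathcal T\tilde u=\mathcal Tu$ on $[t_b,t_{b+1}]$.

Up to time $t_b$, the signal $\tilde u$ has at most $D^2$ jumps, and none if $b=0$. Thus $\nu(\tilde u)\le D^2+D^4+D\le D^5$, and
$$V^{(b)}(\mathcal Tu)\le\Lambda V(\tilde u)\le\Lambda\big(V^{(b)}(u)+2D\|u\|_\infty 1_{\{b\ge1\}}\big).$$
In a partition for one component of $\mathcal Tu$, at most $m$ intervals fail to lie in a single block. Consequently,
$$V(\mathcal Tu)\le\Big(\sum_bV^{(b)}(\mathcal Tu)^2\Big)^{1/2}+2\sqrt{Dm}\,\|\mathcal Tu\|_\infty\le\Lambda V(u)+4\Lambda D\sqrt m\,\|u\|_\infty .$$
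Insert $m\le\nu(u)/D^4$. ∎

**Lemma 3.** *Every signal with $\|u\|_*<\infty$ satisfies $\|\mathcal Tu\|_*\le100\Lambda\|u\|_*$.*

*Proof.* By homogeneity, assume that (4.1) holds with $r=1$. Put $u^{(k)}=v_k^{[D^{-k}]}$, $u^{(-1)}=0$ and $d_k=u^{(k)}-u^{(k-1)}$. By (2.1), for $k\ge0$,
$$\|u-u^{(k)}\|_\infty\le2D^{-k},\qquad V(u^{(k)})\le2^k,\qquad\nu(u^{(k)})\le(2D)^{2k}.$$
It follows that $V(d_k)\le2\cdot2^k$, $\|d_k\|_\infty\le4D^{1-k}$ and $\nu(d_k)\le2(2D)^{2k}$. Lemma 2 gives
$$V(\mathcal Td_k)\le(2+16\sqrt2)\Lambda2^k\le25\Lambda2^k.$$
Summing, $V(\mathcal Tu^{(k+1)})\le100\Lambda2^k$. Moreover,
$$\|\mathcal Tu-\mathcal Tu^{(k+1)}\|_\infty\le2\sqrt D\,\Lambda D^{-k-1}\le2\Lambda D^{-k}.$$
So the signals $\mathcal Tu^{(k+1)}$ satisfy (4.1) for $\mathcal Tu$ with $r=100\Lambda$. ∎

**Theorem 1.** *Under Assumptions 1–4, the iterates converge almost surely on every network on $G$, and $\mathbb E\sup_n|x^n|^2$ is bounded uniformly over these networks. If the network is recurrent, the limit is $x^*$.*

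*Proof. Step 1 (A pathwise bound).* Define
$$z(n)=x^n-x^0,\qquad M_i^{n+1}=\partial_iF(\hat X_i^n)-\partial_if(\hat X_i^n,\xi^n),\qquad W(n)=\sum_{k<n}a(k)M^{k+1}.$$
Put $y(n)=Bx^0+(\mathcal Tz)(n)$ and $\phi_i=(g_i')^{-1}$. The map $\phi_i$ is $1$-Lipschitz. By Assumptions 1 and 2, there are path-dependent weights $\theta_i(n)\in[0,1]$ with
$$a(n)\partial_iF(\hat X_i^n)=a(n)\big(g_i'(x_i^n)-y_i(n)\big)=\theta_i(n)\big(x_i^n-\phi_i(y_i(n))\big).$$
Let $\mathcal P$ be the corresponding filter. Set $\gamma_i=\phi_i((Bx^0)_i)-x_i^0$ and
$$(\Phi u)_i(n)=\phi_i\big((Bx^0)_i+u_i(n)\big)-\phi_i\big((Bx^0)_i\big).$$
Induction on $n$ turns (3.1) into
$$z=\mathcal P\Phi\mathcal Tz+\mathcal P\gamma+W-\mathcal PW,$$
where $\gamma$ is read as a constant sequence. The components of $\mathcal P\gamma$ move monotonically from $0$ towards $\gamma_i$, so $V(\mathcal P\gamma)\le|\gamma|$.

Up to time $N$, each operator uses only its input up to time $N$. Lemmas 1 and 3 therefore give
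$$\|z^{\wedge N}\|_*\le\tfrac12\|z^{\wedge N}\|_*+|\gamma|+2\|W^{\wedge N}\|_*.$$
All these norms are finite. With $p$ from Lemma 1, we obtain
$$\|z^{\wedge N}\|_*\le2|\gamma|+4V_p(W^{\wedge N}). \tag{4.2}$$

*Step 2 (Stability).* Let $m_N=\mathbb E\|z^{\wedge N}\|_*^2$. In this step, $C$ denotes constants independent of $N$ and of the network. Since $|\hat X_i^n|\le|x^0|+2\sqrt D\|z^{\wedge n}\|_*$, Assumption 3 gives $\mathbb E|M^{n+1}|^2\le C(1+m_n)$. By induction, $W$ is a square-integrable martingale. Proposition 1 and (4.2) yield
$$m_N\le C+C\sum_{n<N}a(n)^2(1+m_n).$$
The discrete Gronwall inequality bounds $m_N$ uniformly. As $\|z^{\wedge N}\|_*$ is nondecreasing in $N$, its supremum is square integrable. This proves the moment bound. By Lemma 1, $x^n$ converges almost surely to some $x^\infty$. The martingale $W$ is bounded in $L^2$, so it converges as well.

*Step 3 (The limit).* By Step 2, the series $\sum_na(n)\partial_iF(\hat X_i^n)$ converges. On a recurrent network, $\hat X_i^n\to x^\infty$. Since $\sum_n a(n)=\infty$, this forces $\nabla F(x^\infty)=0$. ∎

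## 5. Topological conditions for small gain

The gain is subadditive in $A$. For a block-diagonal matrix it is at most the largest gain of a block, since both $V^2$ and $\nu$ add over components. Each $\sigma_{ij}$ is a time change, so the triangle and Cauchy–Schwarz inequalities give
$$\Lambda(A)\le\|A\|_F\le\sqrt D\,\|A\|. \tag{5.1}$$
We now improve this bound when information must cross a small separator.

### 5.1. Information that crosses a separator

**Lemma 4.** *Let $S\subset\mathcal V$ with $1\le|S|\le w$. Suppose that $A_{ij}\neq0$ only when $i$ and $j$ lie in different components of $G-S$. Then $\Lambda(A)\le C_w(\log D)^w\|A\|$.*

*Proof.* It suffices to treat $|S|=w$. Fix a network and a signal with $\nu(u)\le D^5$. Put $y=\mathcal T_Au$ and $\ell=\lceil5\log_2D\rceil$.

*Step 1 (Unknown jumps form an orthant).* For a jump $e=(j,s)$ and $h\in S$, let
$$t_h(e)=\inf\{n:\sigma_{hj}(n)\ge s\}\in\mathbb N\cup\{\infty\}$$
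be the time at which $h$ learns of $e$. If $A_{ij}\ne0$, every journey from $j$ to $i$ passes through $S$. Splitting and concatenating journeys shows that
$$\sigma_{ij}(n)\ge s\iff t_h(e)<\sigma_{ih}(n)\ \text{ for some }h\in S. \tag{5.2}$$

For each $h$, order the jumps by $t_h$, breaking ties first by $s$ and then by $j$. Let $r_h(e)\in\{0,\dots,2^\ell-1\}$ be the rank of $e$, and put $r(e)=(r_h(e))_{h\in S}$. For fixed $j$, every coordinate of $r(j,s)$ increases with $s$.

Let $b_h(i,n)$ be the number of jumps with $t_h(e)<\sigma_{ih}(n)$, and define
$$Q_i(n)=\prod_{h\in S}\big[b_h(i,n),2^\ell\big).$$
These sets decrease in $n$. By (5.2), when $A_{ij}\ne0$ we have $\sigma_{ij}(n)<s$ exactly if $r(j,s)\in Q_i(n)$.

For a set $Q$, define $c(Q)\in\mathbb R^D$ by letting $c(Q)_j$ be the sum of $u_j(s)-u_j(s-1)$ over the jumps $(j,s)$ with $r(j,s)\in Q$. Then, for $n<n'$,
$$y_i(n')-y_i(n)=\Big(A\,c\big(Q_i(n)\setminus Q_i(n')\big)\Big)_i. \tag{5.3}$$

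*Step 2 (Dyadic boxes).* A dyadic box is a product of dyadic subintervals of $[0,2^\ell)$ with integer endpoints. Its *shape* is its vector of side lengths, so there are $(\ell+1)^w$ shapes.

By the monotonicity of $r(j,\cdot)$, the jumps of $u_j$ that fall in a box $Q$ are consecutive. Thus $c(Q)_j$ is an increment of $u_j$, and disjoint boxes give non-overlapping increments. For each shape,
$$\sum_{Q\text{ of this shape}}|Ac(Q)|^2\le\|A\|^2\sum_{Q\text{ of this shape}}|c(Q)|^2\le\|A\|^2V(u)^2. \tag{5.4}$$

*Step 3 (Summation).* Choose times $n_{i,0}<n_{i,1}<\cdots$ for each $i$. The set $Q_i(n_{i,l-1})\setminus Q_i(n_{i,l})$ is a disjoint union of at most $w$ boxes, classified by the first coordinate that violates membership in $Q_i(n_{i,l})$. An integer interval splits into dyadic intervals with at most two of each length. So this set splits into dyadic boxes with at most $w2^w$ of each shape.

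For fixed $i$, these sets are disjoint, so no dyadic box is used for two values of $l$. Insert the decompositions into (5.3). Minkowski's inequality over the shapes, Cauchy–Schwarz within each shape, and (5.4) give
$$\Big(\sum_{i,l}|y_i(n_{i,l})-y_i(n_{i,l-1})|^2\Big)^{1/2}\le(\ell+1)^w\sqrt{w2^w}\,\|A\|\,V(u).\qquad∎$$

### 5.2. Hubs and bounded treewidth

**Lemma 5.** *Let $B$ have zero diagonal.*

1. *If some $w$ vertices meet all edges of $G$, then $\Lambda(B)\le C_w(\log D)^w\|B\|$.*
2. *If $G$ has treewidth at most $w$, then $\Lambda(B)\le C_w(\log D)^{w+1}\|B\|$.*

*Proof.* For part 1, let $S$ be the set of these vertices. The entries of $B$ with a row or column in $S$ form a matrix of Frobenius norm at most $\sqrt{2w}\|B\|$, to which (5.1) applies. Lemma 4 applies to the rest.

For part 2, let $B_U$ be the principal submatrix on $U\subset\mathcal V$, padded with zeros. Choose $S$ by Proposition 2 and write
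$$B_U=(B_U-B_{U\setminus S})+\sum_CB_{U\cap C}+A,$$
where $C$ ranges over the components of $G-S$. The first term has gain at most $\sqrt{2w+2}\,\|B\|$. The second is block diagonal. The remainder $A$ satisfies $\|A\|\le2\|B\|$ and only links different components.

Split the rows of $A$ into at most $w+1$ classes according to the vertex $h(C)$ of their component. Each $C$ is also a component of $G-(S\setminus\{h(C)\})$. Hence each class satisfies the hypothesis of Lemma 4 with a separator of size at most $w$, and
$$\Lambda(B_U)\le\max_C\Lambda(B_{U\cap C})+C_w(\log D)^w\|B\|.$$
Each step at least halves $|U|$, and $B_U=0$ when $|U|\le1$. Iterating from $U=\mathcal V$ proves the claim. ∎

### 5.3. Comparison to assumptions in the literature

The network assumptions of [14] imply recurrence. For an arc of the SSC graph, the event that it is active only finitely often has probability below one. This is a tail event of an $\alpha$-mixing process, so it has probability zero. Theorem 1 needs no mixing rate and no moment of the AoI, at the price of restricting the objective.

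This restriction admits objectives far outside the maximum-norm theory. Let $D=2m$, let $H$ be an $m\times m$ Hadamard matrix, and take
$$B=\frac q{\sqrt m}\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad q=\frac c{(\log D)^2}.$$
For a small absolute constant $c$, Theorem 1 and Lemma 5 give convergence on every recurrent network on every tree. Yet $(|B_{ij}|)$ has spectral radius $q\sqrt m\to\infty$. This is consistent with [4], whose necessity statement allows delays that relaying along a tree cannot produce.

## 6. The critical coupling of a network

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all $D>w\ge1$.*

1. *Every connected graph on $D$ vertices satisfies $cD^{-1/2}\le q^*(G)\le C/\log D$.*
2. *The complete graph satisfies $q^*(K_D)\le CD^{-1/2}$.*
3. *The complete bipartite graph with $w$ hubs satisfies*
$$c_w(\log D)^{-w}\le q^*(K_{w,D-w})\le C_w(\log D)^{-w}.$$
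4. *Over the connected graphs on $D$ vertices with treewidth at most $w$,*
$$c_w(\log D)^{-w-1}\le\min_Gq^*(G)\le C_w(\log D)^{-w-1}.$$
5. *Some connected planar graph on $D$ vertices has $q^*(G)\le CD^{-1/6}$.*

**Corollary 1.** *Let $\mathcal C$ be a minor-closed class of graphs. Then $1/q^*(G)$ is bounded by a polynomial in $\log D$ on the connected members of $\mathcal C$ if and only if $\mathcal C$ has bounded treewidth.*

*Proof.* A minor-closed class of unbounded treewidth contains all planar graphs [16]. Apply parts 4 and 5. ∎

### 6.1. A construction to establish divergence

Let $I,J\subset\mathcal V$ be disjoint and let $R\in\{0,1\}^{I\times J}$. Consider two finite sequences of arc sets on $G$ whose arcs together form a strongly connected graph on $\mathcal V$. Run them alternately as *rounds* $t=0,1,2,\dots$, with a silent pause before each round. In even rounds, call the agents of $J$ *senders* and those of $I$ *receivers*. In odd rounds, exchange these names.

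**Definition 5.** The graph $G$ *routes* $R$ if the two sequences can be chosen so that, in every round $t$:

- **(R1)** no sender's stamp for a receiver changes;
- **(R2)** at the end of the round, a receiver's stamp for a sender is a slot of round $t$ if the corresponding entry of $R$ is $1$, and a slot of round $t-2$ otherwise.

Here stamp $0$ counts as belonging to rounds $-2$ and $-1$.

**Lemma 6.** *If $G$ routes $R$, then $q^*(G)\le3/\mu(R)$. More precisely, suppose $\mu(R)>3$, and let $a(n)\in(0,1]$ be non-summable. Then there are a noiseless quadratic problem with coupling $3/\mu(R)$, a starting point and a deterministic recurrent network on $G$ for which the iterates are unbounded.*

*Proof.* Since $q^*(G)\le1$, we may assume $q:=3/\mu(R)<1$. Choose $A$ with $\|A\|=1$ and $\|A\circ R\|=\mu(R)$. On $I\cup J$, set
$$B=q\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad B_1=q\begin{pmatrix}0&A\circ R\\(A\circ R)^\top&0\end{pmatrix},\qquad B_0=B-B_1,$$
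and pad with zeros. The largest eigenvalue of $B_1$ is $3$. Take $F(x)=\frac12|x|^2-\frac12x^\top Bx$. A subscript $I$ or $J$ on a vector will denote coordinate projection.

*Step 1 (Reduction to a recursion).* Agent $i$ moves the fraction $a(n)$ of the way towards its *target* $(B\hat X_i^n)_i$. By (R1), the targets of the senders of round $t$ are constant throughout that round and the preceding pause. Let $u^t$ be the vector of these targets, padded with zeros. Then $u^0=Bx_I^0$. Put $u^{-2}=x_J^0$ and $u^{-1}=x_I^0$.

Fix $\delta>0$. Since $\sum_n a(n)=\infty$, we can choose the pauses successively so that each sender is within $\delta$ of its target throughout its round. By (R2),
$$u^{t+1}=B_1u^t+B_0u^{t-2}+r^t,\qquad|r^t|\le D\delta. \tag{6.1}$$

*Step 2 (An unstable mode).* The symmetric matrix $\lambda^3\mathrm{Id}-\lambda^2B_1-B_0$ is positive definite for large $\lambda$. At $\lambda=2$ it equals $8\,\mathrm{Id}-3B_1-B$, whose least eigenvalue is at most $8-9+q<0$. Hence there are $\lambda>2$ and a unit vector $v$, supported on $I\cup J$, with
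$$\lambda^3v=\lambda^2B_1v+B_0v=\lambda^2Bv-(\lambda^2-1)B_0v. \tag{6.2}$$
Define
$$\psi_t=\lambda^2\langle v,u^t\rangle+\langle B_0v,\ u^{t-1}+\lambda u^{t-2}\rangle .$$
Equations (6.1) and (6.2) give $\psi_{t+1}=\lambda\psi_t+\lambda^2\langle v,r^t\rangle$.

*Step 3 (Exciting the mode).* We have
$$\psi_0=\langle\lambda^2Bv+B_0v,\ x_I^0\rangle+\lambda\langle B_0v,\ x_J^0\rangle .$$
Suppose this vanishes for every $x^0$. Then $(B_0v)_J=0$ and $(B_0v)_I=-\lambda^2(Bv)_I$. By (6.2), $\lambda v_J=Bv_I$ and $v_I=\lambda Bv_J$. Hence $v_J=B^2v_J$, which forces $v=0$ because $\|B\|<1$. This is a contradiction.

We may therefore choose $x^0$ with $\psi_0=1$, and take $\delta=1/(2D\lambda^2)$. Induction gives $\psi_t\ge(3/2)^t$. So the targets are unbounded, and hence so are the iterates. ∎

**Remark.** Restricting Definition 4 to recurrent SSC networks does not affect Theorem 2. With probability $\varepsilon$, activate all arcs forever, and otherwise use the network of Lemma 6. The result is $(\varepsilon,0)$-SSC, though not mixing, and the iterates diverge with probability at least $1-\varepsilon$.

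Most of our patterns are routed through a set of relays.

**Lemma 7.** *Partition $\mathcal V$ into nonempty sets $I,J,Z$ such that every agent of $I\cup J$ has a neighbour in every component of the induced graph $G[Z]$. Let $\Sigma$ be a finite sequence of arc sets on $G$ in which no agent of $J$ receives and no agent of $I$ sends. Put $R_{ij}=1$ exactly when $\Sigma$ contains a journey from $j$ to $i$. Then $G$ routes $R$.*

*Proof.* An even round has three phases:

1. The relays $Z$ send to all neighbouring receivers.
2. The sequence $\Sigma$ is run.
3. The senders send to all neighbouring relays, after which all arcs inside $Z$ are active for $D$ slots.

An odd round is the same, with $\Sigma$ reversed in both time and direction. The arcs used form a strongly connected graph. Senders receive nothing, which gives (R1).

Receivers send nothing. So before round $t$, no other agent holds a stamp for a sender that is newer than round $t-2$. Every relay holds a stamp from that round, by its phase 3 or by initialization, and phase 1 of round $t$ passes one to every receiver. It is replaced by a stamp of round $t$ exactly when phase 2 contains a journey between the two agents. This gives (R2). ∎

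Spare agents with the required neighbours can be put into $J$ and kept silent in $\Sigma$. This only adds zero columns to $R$.

**Example 1** (Complete graph). Let $m$ be the largest power of two with $2m<D$, and let $H$ be the Sylvester–Hadamard matrix of order $m$. Take $|I|=|J|=m$ and one relay. Let $\Sigma$ be a single slot containing the arcs $(j,i)$ with $H_{ij}=1$. Then $H\circ R=R$, and at least half of the entries of $R$ are ones. Hence
$$\mu(R)\ge\|R\|/\sqrt m\ge\sqrt m/2.$$

### 6.2. Proof of Theorem 2

All lower bounds on $q^*$ follow from Theorem 1, together with (5.1) or Lemma 5. For the upper bounds we may assume that $D$ is large, since $q^*\le1$. By Lemma 6, it remains to route patterns of large Schur multiplier norm. Example 1 proves part 2.

*Part 1 (Arbitrary graphs).* Root a spanning tree at a vertex $o$ whose branches each have at most $D/2$ vertices. Group the branches into two sets $I$ and $J$ with $m:=\min\{|I|,|J|\}\ge(D-1)/3$. Number their vertices $i_1,i_2,\dots$ and $j_1,j_2,\dots$ by increasing distance from $o$.

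An even round first passes the belief vector of $o$ outwards along the tree to all of $I$. Then, for $a=1,\dots,|J|$, it transmits along the path from $j_a$ to $o$, and outwards from $o$ to $i_1,\dots,i_{m-a}$. The outward transmission is omitted if $a\ge m$. Odd rounds exchange the two sides.

A sender receives only from its children. Their stamps for receivers came through that sender and cannot be newer than its own. This gives (R1).

The arc from a vertex to its parent is used only in rounds in which that vertex is a sender. Hence the initial broadcast of round $t$ supplies stamps from round $t-2$. In an even round, $j_a$ first sends in step $a$, and $i_b$ receives in exactly the steps numbered at most $m-b$. Odd rounds are symmetric. Thus (R2) holds with $R_{i_bj_a}=1$ exactly when $a+b\le m$.

After a row permutation, $R$ contains $\Delta_m$. By (2.2), $\mu(R)\ge\eta_m\ge c\log D$.

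*Part 3 (Hubs).* Let $Z=[w]$ be the hubs. Let $I$ and $J$ be copies of $[m]^w$, with $m$ maximal subject to $2m^w+w\le D$.

The sequence $\Sigma$ runs through $h\in[w]$ and, for each $h$, through $r=1,\dots,m$. In step $(h,r)$, all $j\in J$ with $j_h=r$ send to hub $h$. Then hub $h$ sends to all $i\in I$ with $i_h=r$.

There is a journey from $j$ to $i$ exactly when $j_h\le i_h$ for some $h$. By Lemma 7, the graph routes $R=\mathbf 1-\Delta_m^{\otimes w}$, and
$$\mu(R)\ge\eta_m^w-1\ge c_w(\log D)^w.$$

*Part 4 (Treewidth).* Take relays $z_1,\dots,z_{wm}$, adjacent when their indices differ by at most $w$. Write $z(k,h)=z_{(k-1)w+h}$ for $k\in[m]$ and $h\in[w]$. Let $I$ and $J$ be copies of $[m]^{w+1}$, with coordinates numbered $0,\dots,w$. Join each of these agents to the clique $\{z(k,1),\dots,z(k,w)\}$, where $k$ is its coordinate $0$. Choose $m$ maximal subject to $wm+2m^{w+1}\le D$, and join spare agents to the first clique.

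The graph is built from a $w$-clique by repeatedly joining a new vertex to a $w$-clique, so it has treewidth $w$. Step $(h,r)$ of $\Sigma$ now has three parts:

1. Every $j\in J$ with $j_h=r$ sends to $z(j_0,h)$.
2. The arcs $z(1,h)\to z(2,h)\to\dots\to z(m,h)$ are activated in succession.
3. Every $i\in I$ with $i_h=r$ receives from $z(i_0,h)$.

There is a journey from $j$ to $i$ exactly when $j_0\le i_0$ and $j_h\le i_h$ for some $h\in[w]$. By Lemma 7, the graph routes $R=(\mathbf 1-\Delta_m)\otimes(\mathbf 1-\Delta_m^{\otimes w})$, and
$$\mu(R)\ge\eta_m(\eta_m^w-1)\ge c_w(\log D)^{w+1}.$$

*Part 5 (Planar graphs).* Start from the grid $\{0,\dots,m\}\times[m]$. Replace each edge between $(a,b)$ and $(a-1,b)$ by a path of $b$ edges. The resulting vertices form $Z$. Attach the following leaves:

- a leaf in $J$ at $(a,m)$ for every $(a,s)\in[m]\times[m^2]$;
- a leaf in $I$ at $(0,b)$ for every $(b,t)\in[m]\times\{0,\dots,2m^2\}$.

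This graph is planar and has at most $6m^3$ vertices. Take $m=\lfloor(D/6)^{1/3}\rfloor$ and attach spare agents as further leaves.

In every slot of $\Sigma$, activate all edges inside $Z$, oriented towards smaller coordinates. Leaf $(a,s)$ sends only in slot $s$. Leaf $(b,t)$ receives only in slot $t+m-b+1$.

A directed path from $(a,m)$ to $(0,b)$ uses $m-b$ vertical arcs and $a$ horizontal segments, each of length at least $b$. The shortest one therefore has length $m-b+ab$. Hence Lemma 7 routes the pattern
$$R_{(b,t),(a,s)}=1\iff s+ab\le t.$$

Let $E$ be the $2m^3\times m^3$ matrix, with rows restricted to $t\ge1$, that indicates $s+ab=t$. It is the difference of two submatrices of $R$, so $\mu(E)\le2\mu(R)$. Each column of $E$ has $m$ ones, each row has at most $m$, and two distinct columns share at most one. Its singular values $\kappa_l$ therefore satisfy
$$\sum_l\kappa_l^2=m^4,\qquad\sum_l\kappa_l^4=\|E^\top E\|_F^2\le2m^5.$$
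As in [5], Hölder's inequality gives
$$\sum_l\kappa_l\ge\frac{(m^4)^{3/2}}{(2m^5)^{1/2}}=\frac{m^{7/2}}{\sqrt2}.$$
By the singular value decomposition, some $A$ with $\|A\|\le1$ has $\sum_{i,j}A_{ij}E_{ij}=\sum_l\kappa_l$. Testing $A\circ E$ on constant unit vectors yields $\mu(E)\ge\sqrt m/2$. Thus $\mu(R)\ge\sqrt m/4\ge cD^{1/6}$. ∎

## 7. Conclusions and future work

For the objectives considered here, the topology of the network can replace a mixing rate. Relaying whole belief vectors through separators of bounded size raises the tolerable coupling from order $D^{-1/2}$ to an inverse power of $\log D$. We determined that power exactly for hub networks and for each treewidth.

Our results concern orders of magnitude, and the constants have not been optimized. They also assume scalar variables, bilinear coupling and unbiased gradients. The proofs of Lemmas 3 and 4 use linearity of the coupling, so general smooth objectives require a further idea. Finally, the worst critical coupling of a planar graph lies between the orders $D^{-1/2}$ and $D^{-1/6}$, and its exponent remains open.
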